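\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\If}{I_{\rm form}}
\newcommand{\Id}{I_{\downarrow}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mmse}{{\rm mmse}}
\newcommand{\tE}{\tilde E}
\newcommand{\te}{\tilde e}

\begin{document}

\title{Bound Information can almost saturate the smaller alphabet\\ and, with three parties, be fully activated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bound information is secrecy that must be spent to create a probability distribution but cannot be distilled from it. We determine how large it can be when one honest party's variable takes $d$ values and the other alphabets are finite but unrestricted. For two parties and secret-key rate exactly zero, the supremum of the secrecy cost lies between $\log d-39$ and $\log d-1/100$ bits. For $d$ a large power of two, the supremum of the intrinsic information is $\frac12\log d-O(\log\log d)$. It follows that key rate, intrinsic information and cost, divided by $\log d$, fill an explicit tetrahedron up to closure. For three parties, we give distributions with bound information such that one copy, assisted by sufficiently many copies of two fixed distributions with bound information, yields a common key of $\log d$ bits, with perfect secrecy and arbitrarily small probability of disagreement.
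\end{abstract}

\maketitle

The theory of secret-key agreement founded in 1993 by Maurer and by Ahlswede and Csisz\'ar \cite{Maurer,AC} treats correlated random variables as a resource. Some honest parties and an eavesdropper observe many realizations of a known distribution, and the honest parties may use local operations and public communication (LOPC). The distribution has a yield, the number of secret bits that can be distilled from it. It also has a cost, the number of secret bits needed to create it \cite{RW}. Guided by bound entanglement \cite{HHH}, Gisin and Wolf conjectured that a distribution can contain secrecy and still have zero yield, and called this bound information \cite{GW}.

\bigskip

Ac\'{\i}n, Cirac and Masanes proved the conjecture for three honest parties \cite{ACM}. They also showed that their example can be activated. It gives $1/3$ of a secret bit when two of the parties get together, and it gives a tripartite key, after postselection, when combined with its cyclic permutations. Examples with more parties followed \cite{MA}, including activation from finitely many copies with four or more parties \cite{PB}. For two parties, Renner and Wolf found large gaps between cost and yield, without reaching zero yield \cite{RW}. The bipartite conjecture was proved in 2026 by Pauwels, Gisin and Renner \cite{PGR}; see Ref.~\cite{QKD} for related results in quantum key distribution. Their example has intrinsic information below $0.01$ and cost below $0.16$ bits per bit held by Alice, and so do its tensor powers \cite{notePGR}. Two questions arise: (i) how much secrecy can be bound? and (ii) how much of it can activation recover?

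\bigskip

Here we answer both questions in terms of the size $d$ of Alice's alphabet, the other alphabets being finite but unrestricted. No distribution costs more than $\log d$ bits, the price of a perfect key. We show that a bipartite distribution with zero yield can come within a constant of this value, and that a constant loss is unavoidable. We also find the largest intrinsic information compatible with zero yield, to leading order. For three parties, we show that activation by other bound information can release all $\log d$ bits from a single copy. As in Ref.~\cite{PGR}, zero bipartite yield is certified by a channel comparison from Refs.~\cite{GA,GGK}. The new ingredients are the distributions and the estimates showing that no processing by the eavesdropper makes them cheap. We first collect the facts needed to state and prove the results.

\bigskip

Alice, Bob and Eve hold variables $A$, $B$ and $E$ with finite alphabets. Logarithms are in base two, $h$ is the binary entropy, $D$ is the relative entropy and $\Ex$ denotes expectation. We write $S=S(A:B\|E)$ for the secret-key rate under unlimited two-way public discussion. The intrinsic information \cite{MW} is
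\begin{equation}
\Id=\min_{E\to\tE}I(A:B|\tE),
\end{equation}
where $\tE$ is obtained from $E$ by a stochastic map. The cost, or information of formation \cite{RW}, is the least rate of secret bits from which $(A,B)$ can be generated by LOPC, using messages that could be simulated from $E$. Winter proved \cite{Winter} that it equals
\begin{equation}\label{winter}
\If=\min I(AB:U|\tE),
\end{equation}
where the minimum is over all stochastic maps $E\to\tE$ and all $U$ such that $A$ and $B$ are independent given $(U,\tE)$. These quantities satisfy \cite{Maurer,AC,MW,RW}
\begin{equation}\label{chain}
I(A:B)-I(A:E)\le S\le\Id\le\If .
\end{equation}
A distribution has bound information if $S=0<\If$. The choice $\tE=E$, $U=A$ gives $\If\le H(A|E)$, and a constant $\tE$ gives $\Id\le I(A:B)$. Adding these and using (\ref{chain}), we get
\begin{equation}\label{trade}
\Id+\If\le\log d+S .
\end{equation}
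With a third honest party, Clare, we use the definition of Ref.~\cite{ACM}. A distribution has bound information if it cannot be created by LOPC and no two parties can distill a key from it, even with the third one's help.

Our results are the following.
\begin{enumerate}
\item For every $d\ge2$, the supremum over all finite distributions with $|A|=d$ and $S=0$ obeys
\begin{equation}\label{res1}
\log d-39\le\sup\If\le\log d-\frac1{100}.
\end{equation}
\item For $d=2^m$ with integer $m\ge64$, the supremum over the same set obeys
\begin{equation}\label{res2}
\frac m2-5\log m-10\le\sup\Id\le\frac m2 .
\end{equation}
\item The closure of the set of triples $(\sigma,\iota,\kappa)=(S,\Id,\If)/\log|A|$, over all finite distributions with $|A|\ge2$, is the tetrahedron
\begin{equation}\label{res3}
0\le\sigma\le\iota\le\kappa,\qquad \iota+\kappa\le1+\sigma .
\end{equation}
Every point of its face $\sigma=0$ is approached by distributions with $S$ exactly zero.
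\item There are two fixed tripartite distributions $T_B$ and $T_C$ with bound information that have the following property. For every $d\ge2$ and $\epsilon>0$ there is a tripartite distribution $P_3$ with bound information, in which $A$ is uniform on $d$ values, such that from one copy of $P_3$ and finitely many copies of $T_B$ and $T_C$, Bob and Clare both learn $A$ by LOPC with probability at least $1-\epsilon$. All of Eve's information remains exactly independent of $A$. No number of copies of $T_B$ and $T_C$ raises the tripartite key rate above $\log d$ per copy of $P_3$.
\end{enumerate}

\bigskip

The tool for proving $S=0$ is the less-noisy order \cite{KM}. For two channels with the same finite input $X$ and outputs $Z$ and $J$, write $Z\succeq J$ if $I(U:Z)\ge I(U:J)$ for every joint law of $(U,X)$. We allow auxiliary outputs to be countable, with finite entropy. Let $\mmse(f|Z)$ be the least mean square error in estimating $f(X)$ from $Z$. We use three known facts, and recall why they hold.

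(a) {\sl If $\mmse(f|Z)\le\mmse(f|J)$ for every input law $\pi$ and every real function $f$, then $Z\succeq J$} \cite{vD}. Indeed, $I(U:Z)-I(U:J)$ is the gap in Jensen's inequality for the function $\pi\mapsto I(X:Z)-I(X:J)$. This function is concave, because its second derivative at $t=0$ along $\pi(1+tf)$, with $\Ex f=0$, equals $[\mmse(f|Z)-\mmse(f|J)]\log e$.

(b) {\sl If $Z_1\succeq J_1$ and $Z_2\succeq J_2$, then $(Z_1,Z_2)\succeq(J_1,J_2)$ for the channels used in parallel with independent noise.} Conditioning on $Z_2$ only changes the law of $U$ and the first input. Hence $I(U:Z_1Z_2)\ge I(U:J_1Z_2)$, and the second output is replaced in the same way.

(c) {\sl If $E\succeq J$ as channels with input $(A,B)$, then $S\le I(A:B|J)$} \cite{GA,GGK}. For the key $K$ and the transcript $F$ of any protocol on $n$ copies, (b) gives $I(K:J^n|F)\le I(K:E^n|F)$. A key that is secret against $E$ is therefore secret against $J$, and $S(A:B\|J)\le I(A:B|J)$.

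\bigskip

Our first distribution, $P_1$, proves the lower bound in (\ref{res1}). Alice's variable is uniform on $\{1,\ldots,d\}$. Put $X_i=1$ if $A=i$ and $X_i=0$ otherwise. Let $M=\lceil\log d\rceil$, and define two laws on $\{0,\ldots,M\}$ and the geometric laws on the nonnegative integers by
\begin{equation}
q_0(y)\propto2^{-y},\qquad q_1(y)\propto4^{-y},\qquad G_t(n)=(1-t)t^n .
\end{equation}
Bob holds $B=(B_1,\ldots,B_d)$. Given $A$, the $B_i$ are independent with laws $q_{X_i}$. Eve holds $E=(X_i',B_i')_{i=1}^d$, where $X_i'$ is $X_i$ flipped with probability $1/4$ and
\begin{equation}
B_i'=\max(B_i-N_i,0),\qquad N_i\sim G_{1/16}.
\end{equation}
All the noises are independent.

To see that $S=0$, consider a second channel acting on $X_i$. Its output $N_i'$ has law $G_{1/32}$ if $X_i=0$ and $G_{1/8}$ if $X_i=1$. For any binary-input channel with output laws $W_0,W_1$ and prior $(1-t,t)$, the conditional mean of the input has variance $t^2(1-t)^2\chi(t)$, where
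\begin{equation}
\chi(t)=\sum_z\frac{[W_1(z)-W_0(z)]^2}{tW_1(z)+(1-t)W_0(z)} .
\end{equation}
For $X_i'$ we have $\chi(t)\ge1$. For $N_i'$, summing the geometric series gives $\chi(0)=18/31$ and $\chi(1)=72/889$, so $\chi(t)<1$ by convexity. Thus $X_i'\succeq N_i'$ by (a), and $E\succeq(N_i',B_i')_i$ by (b).

From $B_i'$ one can simulate the channel with output $B_i-N_i$. Since the geometric law is memoryless, it suffices to subtract a fresh $G_{1/16}$ variable whenever $B_i'=0$. Consequently $E\succeq J$, where
\begin{equation}
J_i=B_i-N_i-N_i' .
\end{equation}
The total noise $N_i+N_i'$ has law $\nu_0=G_{1/16}*G_{1/32}$ if $X_i=0$, and $\nu_1=G_{1/8}*G_{1/16}$ if $X_i=1$. Both parameters are doubled in passing from $\nu_0$ to $\nu_1$, so $\nu_1(n)\propto2^n\nu_0(n)$. It follows that $q_1(y)\nu_1(y-j)\propto2^{-j}q_0(y)\nu_0(y-j)$, and
\begin{equation}
P_1(a,b,j)\propto2^{-j_a}\prod_{i=1}^dq_0(b_i)\,\nu_0(b_i-j_i).
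\end{equation}
For fixed $j$ this is a function of $a$ times a function of $b$. Hence $I(A:B|J)=0$, and $S=0$ by (c).

\bigskip

We now bound the cost of $P_1$. The idea is that large values of $B_i$ are much rarer at $i=A$ than elsewhere. A variable that makes $A$ and $B$ independent must suppress these values at every position that remains a candidate for $A$. It therefore either leaves few candidates or carries much information about $B$.

Fix $\tE$ and $U$ admissible in (\ref{winter}), and put $V=(U,\tE)$. Let $\alpha_v$ and $\beta_v$ be the laws of $A$ and $B$ given $V=v$. Let $Q$ be the reference law in which $A$ is uniform, $(B,E)$ is generated with all $X_i=0$, and $\tE$ is obtained from $E$ by the same map as before. Under $Q$, the variable $A$ is independent of $(B,\tE)$. We have $q_1(y)/q_0(y)\le\frac32\,2^{-y}$, and the likelihood ratio of $X_a'$ is at most $3$. Therefore
\begin{equation}\label{dens}
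P_1(a,b,\te)\le5\cdot2^{-b_a}\,Q(a,b,\te).
\end{equation}
Expectations without a subscript refer to $P_1$. Define $\Delta=\Ex\,D\big(\beta_V\|Q_{B|\tE}\big)\ge0$. By conditional independence and $Q(a,b|\te)=Q(b|\te)/d$,
\begin{align}
I(AB:U|\tE)&=\Ex\log\frac{\alpha_V(A)\,\beta_V(B)}{P_1(A,B|\tE)}
=\log d-H(A|V)+\Delta-\Ex\log\frac{P_1(A,B|\tE)}{Q(A,B|\tE)}\nonumber\\
&\ge\log d-H(A|V)+\Delta-\log5 .\label{costid}
\end{align}
In the last step, the conditional relative entropy is at most the joint one, which is at most $\log5$ by (\ref{dens}).

It remains to bound $H(A|V)$ in terms of $\Delta$. Fix an integer $0\le k\le M$ and put $\theta=2^{-5k-1}$. Under $Q$, given $E$, $\tE$ and $B_{<i}=(B_1,\ldots,B_{i-1})$, the law of $B_i$ is proportional to $32^{-y}$ on $B_i'\le y\le M$. This law gives probability at least $\theta$ to $\{B_i\ge k\}$. Averaging over $E$, we see that
\begin{equation}
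\phi_i=\frac{\theta\,{\bf 1}[B_i\ge k]}{Q(B_i\ge k\,|\,\tE,B_{<i})}
\end{equation}
lies in $[0,1]$ and satisfies $\Ex_Q[\phi_i|\tE,B_{<i}]=\theta$, whatever map Eve has used. By (\ref{dens}),
\begin{equation}\label{rare}
\Ex\,\phi_A\le5\cdot2^{-k}\,\Ex_Q\phi_A=5\cdot2^{-k}\theta .
\end{equation}
Fix $v=(u,\te)$ and numbers $w_i\in[0,1]$. Use $2^{-x}\le1-x/2$ on $[0,1]$, and average successively over $B_d,\ldots,B_1$. This gives
\begin{equation}
\Ex_Q\big[2^{-\sum_iw_i\phi_i}\,\big|\,\te\big]\le\prod_i(1-\theta w_i/2)\le2^{-\theta\sum_iw_i/2}.
\end{equation}
The variational inequality $D(\beta\|Q)\ge\Ex_\beta g-\log\Ex_Q2^g$ then yields
\begin{equation}\label{gibbs}
D\big(\beta_v\|Q_{B|\te}\big)\ge\frac\theta2\sum_iw_i-\sum_iw_i\,\Ex_{\beta_v}\phi_i .
\end{equation}
Take $L=(1+\Delta)2^{6k}$. Set $w_i=L\alpha_v(i)$ if $\alpha_v(i)\le1/L$, and $w_i=0$ otherwise. Since $A$ and $B$ are independent given $v$, the last sum in (\ref{gibbs}) is at most $L\,\Ex[\phi_A|v]$. Averaging over $v$ and using (\ref{rare}), we obtain
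\begin{equation}\label{tail}
\Pr\Big[\log\frac1{\alpha_V(A)}\ge\log(1+\Delta)+6k\Big]\le\frac{2\Delta}{\theta L}+10\cdot2^{-k}\le2^{4-k}.
\end{equation}
The final bound also holds for $k>M$, since the probability is then at most $d\,2^{-6k}\le2^{-k}$. Summing the tails,
\begin{equation}
H(A|V)\le\log(1+\Delta)+6\sum_{k\ge0}\min(1,2^{4-k})=\log(1+\Delta)+36 .
\end{equation}
Insert this in (\ref{costid}). As $\Delta-\log(1+\Delta)>-0.1$ for all $\Delta\ge0$, we conclude that $\If\ge\log d-39$.

\bigskip

For the upper bound in (\ref{res1}), let $P$ be any distribution with $|A|=d$ and $S=0$. By (\ref{chain}), $\If\le H(A|E)\le H(A|B)$, so we may assume $H(A|B)>\log d-1/100$. Pinsker's inequality then puts $P(a,b)$ within total variation distance $0.06$ of $P(b)/d$.

Partition Alice's alphabet into blocks of two or three symbols. Let $r(a,b)$ be the minimum of $P(a',b)$ over the symbols $a'$ in the block of $a$. Given $(a,b)$, let $U$ be the name of this block with probability $r(a,b)/P(a,b)$, and let $U=a$ otherwise. In either case $A$ and $B$ are independent given $U$. The probability that $U$ names a block is
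\begin{equation}
w=\sum_{a,b}r(a,b)\ge1-3\sum_{a,b}\big[P(b)/d-P(a,b)\big]_+\ge0.82 .
\end{equation}
There are at most $d/2$ blocks. Taking $\tE$ constant in (\ref{winter}) gives $\If\le H(U)\le\log d-w+h(w)<\log d-0.1$. This completes the proof of (\ref{res1}).

\bigskip

We turn to the intrinsic information, the quantity in which the conjecture of Ref.~\cite{GW} was first stated. The upper bound in (\ref{res2}) follows from (\ref{chain}) and (\ref{trade}). Equation (\ref{trade}) also shows that $P_1$ has $\Id\le39$, so the lower bound needs another distribution, $P_2$. In it, Bob has an unstructured list of about $\sqrt d$ candidates for $A$. Eve sees a small part of this list and has a shorter, structured list of her own.

Let $A$ be uniform on the field with $d=2^m$ elements, $m\ge64$, and set
\begin{equation}
p=d^{-1/2},\qquad\lambda=p/m^2,\qquad g(y)=\lambda+(1-\lambda)\,y/m\quad(y=0,1).
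\end{equation}
Bob holds one bit $B_x$ for each field element $x$, and these bits are independent given $A$. For $x\ne A$ the law of $B_x$ is $r_0$, with $r_0(1)=p$. For $x=A$ it is $r_1(y)\propto r_0(y)g(y)$. Since $\sum_yr_0(y)g(y)\ge p/m$, we have $r_1(0)\le1/m$.

Let $s$ be the power of two with $\sqrt d/(24m^4)<s\le\sqrt d/(12m^4)$, and fix an additive subgroup $\Gamma_0$ of size $s$. Eve holds $E=(\Gamma,A^*,R)$, whose three parts are generated with independent randomness:
\begin{enumerate}
\item $\Gamma$ is the set $A+\Lambda\Gamma_0$, with $\Lambda$ a uniform nonzero field element.
\item $A^*$ equals $A$ with probability $1/m$ and is an erasure symbol otherwise.
\item For each $x$ independently, $R_x=B_x$ with probability $1/m$ and $R_x=0$ otherwise.
\end{enumerate}
The set $\Gamma$ is a bucket of a universal hash function \cite{CW}. It takes at most $d^2$ values, and $A$ is uniform on $\Gamma$ given $\Gamma$. For $y\neq x$,
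\begin{equation}\label{coll}
\Pr[y\in\Gamma|A=x]=\frac{s-1}{d-1}\le\frac{\lambda}{12m^2}.
\end{equation}

To prove $S=0$, let $T$ be a random set that contains $A$ and contains each other element independently with probability $\lambda$. We show below that
\begin{equation}\label{hashlist}
(\Gamma,A^*)\succeq T
\end{equation}
as channels with input $A$. By (b), this gives $E\succeq(T,R)\succeq J$, where $J_x=1$ if $x\in T$ or $R_x=1$, and $J_x=0$ otherwise. We always have $J_A=1$. For $x\ne A$, the probability of $J_x=1$ given $B_x=y$ is $g(y)$. By the choice of $r_1$,
\begin{equation}
P_2(a,b,j)\propto j_a\prod_xr_0(b_x)\,g(b_x)^{j_x}\,[1-g(b_x)]^{1-j_x}.
\end{equation}
This factorizes for each $j$, so $S=0$ by (c).

\bigskip

We prove (\ref{hashlist}) by criterion (a). Fix an input law $\pi$ and a function $f$, and write $\delta_{xy}=(f_x-f_y)^2$. Let $T_0$ contain every element independently with probability $\lambda$. For nonnegative weights $w$, define
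\begin{equation}
\Phi(w)=\frac1\lambda\,\Ex\min_c\sum_{x\in T_0}w_x(f_x-c)^2 .
\end{equation}
The law of $T$ given $A=x$ is that of $T_0$ given $x\in T_0$. Hence $\mmse(f|T)=\Phi(\pi)$. The function $\Phi$ is nonnegative, homogeneous and superadditive. The minimum in its definition equals $\sum_{\{x,y\}\subset T_0}w_xw_y\delta_{xy}/w(T_0)$, with the sum over unordered pairs and $0/0=0$. Condition on $x,y\in T_0$ and apply Jensen's inequality to $1/w(T_0)$. This gives
\begin{equation}\label{pairs}
\Phi(w)\ge\frac{\lambda\sum_{\{x,y\}}w_xw_y\delta_{xy}}{2\max_xw_x+\lambda\sum_xw_x}.
\end{equation}

Put $K=4m$. If the support of $\pi$ has more than $K/\lambda$ points, continuity gives a $t>0$ with $\lambda\sum_x\min(\pi_x,t)=Kt$. Otherwise put $t=0$. Call $x$ heavy if $\pi_x>t$. In both cases there are at most $K/\lambda$ heavy points. With $w_x=\min(\pi_x,t)$, define
\begin{equation}
\Sigma_1=\min_c\sum_xw_x(f_x-c)^2,\qquad
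\Sigma_2=\sum_{\{x,y\}:\ x\ {\rm or}\ y\ {\rm heavy}}\min(\pi_x,\pi_y)\,\delta_{xy}.
\end{equation}
For $t>0$, (\ref{pairs}) gives
\begin{equation}\label{s1}
\Phi(\pi)\ge\Phi(w)\ge\frac{\lambda}{K+2}\sum_{\{x,y\}}\frac{w_xw_y}{t}\,\delta_{xy}=\frac K{K+2}\,\Sigma_1 .
\end{equation}
For $t=0$ we have $\Sigma_1=0$, and we read $w_xw_y/t$ as zero. Next write $\pi=w+\int_t^\infty{\bf 1}[\pi>u]\,du$. The integral is a finite positive combination of indicators of sets with at most $K/\lambda$ points. Apply superadditivity, and then (\ref{pairs}) to each term:
\begin{equation}\label{s2}
\Phi(\pi)\ge\frac\lambda{K+2}\sum_{\{x,y\}}\Big(\frac{w_xw_y}t+[\min(\pi_x,\pi_y)-t]_+\Big)\delta_{xy}\ge\frac\lambda{K+2}\,\Sigma_2 .
\end{equation}
The last step holds because the large bracket equals $\min(\pi_x,\pi_y)$ when one of the two points is heavy.

Now order the points by decreasing $\pi$, and estimate $f(A)$ from $\Gamma$ as follows. If $\Gamma$ contains a heavy point, output the value of $f$ at the first one. If not, output the constant attaining $\Sigma_1$. The second case occurs only when $A$ is not heavy, so it contributes at most $\Sigma_1$ to the error. In the first case, an error at $A=x$ requires an earlier heavy point $y\in\Gamma$. By (\ref{coll}), (\ref{s1}) and (\ref{s2}),
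\begin{equation}
\mmse(f|\Gamma)\le\Sigma_1+\frac{\lambda}{12m^2}\Sigma_2\le\Big(\frac{K+2}K+\frac{K+2}{12m^2}\Big)\Phi(\pi)\le\Big(1+\frac1m\Big)\Phi(\pi).
\end{equation}
Observing $A^*$ multiplies the error by $1-1/m$. Hence $\mmse(f|\Gamma,A^*)\le\mmse(f|T)$, which proves (\ref{hashlist}).

\bigskip

The intrinsic information of $P_2$ is large because Eve's set $\Gamma$ belongs to a small family, no member of which has much in common with Bob's list. Let $W$ be the maximum of $\sum_{x\in\gamma}B_x$ over all possible values $\gamma$ of $\Gamma$. For each fixed $\gamma$ we have $\Ex\,2^{\sum_{x\in\gamma}B_x}\le2(1+p)^s$. Since $ps\le1/12$,
\begin{equation}\label{W}
\Ex W\le\log\Ex\,2^W\le\log\big[2d^2(1+p)^s\big]\le2m+2 .
\end{equation}
Let $V$ be any finite variable jointly distributed with $(A,B,E)$, and put $\mu_x=\Pr[B_x=1|V]$. The information $I(A:B|V)$ is the average of $D(P_{B|a,v}\|P_{B|v})$. Keeping only the bit $B_a$ in each term, and bounding its entropy by one, we find
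\begin{equation}\label{mu1}
I(A:B|V)\ge\Ex\Big[B_A\log\frac1{\mu_A}\Big]-1 .
\end{equation}
On the other hand, entropy is at most cross entropy with any trial distribution. Given $(E,V,B_A)$, use for $A$ the distribution on $\Gamma$ proportional to $\mu_x$ if $B_A=1$, and the uniform distribution on the field if $B_A=0$. We have $\sum_{x\in\Gamma}\mu_x\le\Ex[W|V]$ and $\Pr[B_A=0]\le1/m$. Jensen's inequality therefore gives
\begin{equation}\label{mu2}
H(A|E,V)\le1+H(A|E,V,B_A)\le2+\Ex\Big[B_A\log\frac1{\mu_A}\Big]+\log(1+\Ex W).
\end{equation}

We also need $H(A|E)$. Given $A$, the law of $R$ differs only at position $A$ from that of independent bits of mean $p/m$. At that position the mean is $r_1(1)/m$, which lies between $p/m$ and $1/m$. The relative entropy between these laws bounds $I(A:R)$, so $I(A:R)\le\frac1m\log\frac1p=\frac12$. Since $R$ and $(\Gamma,A^*)$ are independent given $A$,
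\begin{equation}\label{HAE}
H(A|E)\ge H(A|\Gamma,A^*)-I(A:R)\ge\Big(1-\frac1m\Big)\log s-\frac12\ge\log s-1 .
\end{equation}
Combining (\ref{W})--(\ref{HAE}),
\begin{equation}\label{anyV}
I(A:B|V)+I(A:V|E)\ge\log s-\log(2m+3)-4\ge\frac m2-5\log m-10 .
\end{equation}
For $V=\tE$ the second term vanishes, and (\ref{res2}) follows. The same lower bound holds for the reduced intrinsic information $\inf_U[I(A:B\downarrow EU)+H(U)]$ of Ref.~\cite{RW}, because a variable $V$ obtained from $(E,U)$ has $I(A:V|E)\le H(U)$.

\bigskip

The two examples determine the region (\ref{res3}). Its inequalities are necessary by (\ref{chain}) and (\ref{trade}). For sufficiency, recall that $\Id$ and $\If$ are additive over independent distributions \cite{noteadd}. By (\ref{trade}), (\ref{res1}) and (\ref{res2}), the four vertices are reached as $d\to\infty$ by the distributions in this table:
\begin{center}
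\begin{tabular}{|l|c|c|}\hline
Distribution & limit of $(S,\Id,\If)/\log d$ & weight\\ \hline
$A$ uniform, $B$ and $E$ constant & $(0,0,0)$ & $1+\sigma-\iota-\kappa$\\
$P_1$ & $(0,0,1)$ & $\kappa-\iota$\\
$P_2$ & $(0,\frac12,\frac12)$ & $2(\iota-\sigma)$\\
perfect key & $(1,1,1)$ & $\sigma$\\ \hline
\end{tabular}
\end{center}
For a point satisfying (\ref{res3}), the weights are nonnegative and sum to one. Take the product of the four distributions, giving Alice $\lfloor nw\rfloor$ bits in a factor of weight $w$ and omitting factors of weight zero. By (b) and (c), the key rate of the product is exactly $\lfloor n\sigma\rfloor$. By additivity, its normalized triple tends to $(\sigma,\iota,\kappa)$ as $n\to\infty$. This proves the third result.

Additivity has two further consequences. First, Bob's and Eve's alphabets in $P_1$ and $P_2$ are at least exponential in $d$, but tensor powers of one sufficiently large example have polynomially related alphabets. Thus, for every $\epsilon>0$, zero key rate is compatible with $\If\ge(1-\epsilon)\log|A|$, or with $\Id\ge(\frac12-\epsilon)\log|A|$, for arbitrarily large $|A|$ and all alphabets of size at most $|A|^{c(\epsilon)}$. Second, let Bob share an independent copy of $P_1$ with each of any number of other parties. The key rate then vanishes across every bipartite splitting. Yet a splitting that separates $k$ parties from Bob has cost at least $k(\log d-39)$, out of a possible $k\log d$.

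\bigskip

We come to activation. As in Refs.~\cite{DC,ACM}, we use three distributions, each with secrecy across a different splitting; a distribution of this kind also underlies Ref.~\cite{BCA}. The feature we add is that certain parities are hidden from Eve exactly. They can then be used any number of times without a leak building up.

Alice, Bob and Clare hold bits $a,b,c$, and sums of bits are modulo two. Each triple with $a+b+c=0$ has probability $17/128$, and each of the other four has probability $15/128$. Eve receives the name and the value of one parity, chosen uniformly and independently from a list of four. The three lists below define $T_A$, $T_B$ and $T_C$:
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & Eve's list & hidden parities & splittings with $\Id=0$\\ \hline
$T_A$ & $b,\ \ a+c,\ \ c,\ \ a+b$ & $a,\ \ b+c$ & $B$--$AC$,\ \ $C$--$AB$\\
$T_B$ & $a,\ \ b+c,\ \ c,\ \ a+b$ & $b,\ \ a+c$ & $A$--$BC$,\ \ $C$--$AB$\\
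$T_C$ & $a,\ \ b+c,\ \ b,\ \ a+c$ & $c,\ \ a+b$ & $A$--$BC$,\ \ $B$--$AC$\\ \hline
\end{tabular}
\end{center}
Every nonzero parity other than $a+b+c$ is unbiased. If $u$ is hidden and $v$ is in Eve's list, then $u$, $v$ and $u+v$ are all of this kind. Hence each hidden parity, taken alone, is uniform and independent of $E$.

By symmetry, it suffices to check the last column for $T_A$ and $B$--$AC$. Put $\xi=(-1)^b$ and $\zeta=(-1)^{a+c}$, so that the honest bits have law $\frac18(1+\xi\zeta/16)$. If Eve receives $b$ or $a+c$, she outputs the corresponding sign with probability $16/17$. In all other cases she outputs a random sign. Her output $j=\pm1$ has conditional probability $\frac12[1+\frac4{17}j(\xi+\zeta)]$, and therefore
\begin{equation}\label{fact}
T_A(a,b,c,j)=\frac1{16}\Big(1+\frac{j\xi}4\Big)\Big(1+\frac{j\zeta}4\Big).
\end{equation}
This is Wyner's decomposition of a pair of correlated bits \cite{Wyner}, and it factorizes across $B$--$AC$.

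Every pair of parties is separated by one of the two splittings listed for $T_A$, so no pair can distill a key. On the other hand, (\ref{chain}) gives $S(A:BC\|E)\ge1-h(15/32)>0$, so $T_A$ cannot be created by LOPC. All three distributions thus have bound information.

To define $P_3$, let $A$ be uniform on $d$ values. Let $a_1,\ldots,a_n$ be its binary expansion, with each digit repeated the same odd number $k$ of times. Independently for each $i$, draw $(b_i,c_i,e_i)$ from $T_A$ conditioned on $a_i$. Give the three resulting strings to Bob, Clare and Eve.

Since $a$ is hidden in $T_A$, Eve's whole string is independent of $A$. Applying her maps at each position gives a product of factors of the form (\ref{fact}). Hence $\Id=0$ across $B$--$AC$ and $C$--$AB$ for every $k$. But $b_i+c_i$ equals $a_i$ with probability $17/32$, independently for each $i$. By Hoeffding's inequality, majority votes on these sums recover $A$ except with probability at most
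\begin{equation}
\lceil\log d\rceil\,e^{-k/512}.
\end{equation}
We choose $k$ to make this at most $\epsilon/2$. As $I(A:BC)>0=I(A:E)$, the distribution $P_3$ has bound information for the same reason as $T_A$. If Bob and Clare get together, Alice's entire variable becomes a secret key.

\bigskip

Bob and Clare need not get together if the parties also have $T_B$ and $T_C$. To send one bit $z$ from Bob to Clare, they repeat the following steps on fresh copies:
\begin{enumerate}
\item They take $(a,b,c)$ from $T_B$ and $(a',b',c')$ from $T_C$, while Eve gets $e$ and $e'$. Alice announces $f=a+a'$.
\item Bob computes $k_B=b+b'$, and Clare computes $k_C=c+c'+f$.
\item Bob announces $z+k_B$, and Clare adds $k_C$ to it.
\end{enumerate}
The sum $k_B+k_C$ is the parity of all six bits, which vanishes with probability $\frac12(1+2^{-8})$. A majority vote over the repetitions therefore gives Clare $z$ with arbitrarily small error.

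The transmission is perfectly secret. Given $(e,e')$, the two triples are independent. The bit $k_B$ is then unbiased because $b$ is hidden in $T_B$. The bit $k_B+f=(a+b)+(a'+b')$ is unbiased because $a'+b'$ is hidden in $T_C$. These two statements say that $k_B$ is uniform given $(e,e',f)$. Hence the law of everything Eve sees does not depend on $z$. Likewise $k_C=(a+c)+(a'+c')$ and $k_C+f=c+c'$ are unbiased given $(e,e')$. Clare can thus send bits to Bob in the same way, using other copies.

In this manner Bob and Clare exchange their strings from $P_3$, with total error probability at most $\epsilon/2$. Both then decode $A$, and they succeed with probability at least $1-\epsilon$. Eve's view of the exchange is independent of all the variables of $P_3$, and her own variable in $P_3$ is independent of $A$. So $A$ is a perfectly secret key of $\log d$ bits, obtained without postselection.

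This is all the secrecy available. Both $T_B$ and $T_C$ have $\Id=0$ across $A$--$BC$. For one copy of $P_3$ together with any number of copies of them, the intrinsic information across this splitting is therefore at most $\log d$, and it bounds the tripartite key rate. This proves the fourth result. All three distributions are needed, since any two of them have a common splitting with $\Id=0$.

\bigskip

In summary, a vanishing key rate places almost no restriction on the cost of a bipartite distribution: all but a bounded number of Alice's bits can be bound. For the intrinsic information the largest fraction is asymptotically one half. To leading order in $\log|A|$, the elementary inequalities (\ref{res3}) are the only relations among the three measures. With three parties, and enough copies of two fixed activators, bound information can be recovered in full from one copy.

\bigskip

We have not determined the largest cost when both honest alphabets have size $d$. The comparison used here and in Ref.~\cite{PGR} cannot reach $\log d$ in that case. If $E\succeq J$ and $I(A:B|J)=0$, then
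\begin{equation}
\If\le I(AB:J)\le I(A:J)+I(B:J)\le I(A:E)+I(B:E).
\end{equation}
Adding $\If\le H(A|E)$ and $\If\le H(B|E)$ gives $3\If\le\log|A|+\log|B|$. To exceed $\frac23\log d$ with equal alphabets, one would need another way of proving $S=0$. Nor do our results decide whether two bipartite distributions with zero rate can have a positive rate together \cite{PA}. By (b) and (c), this cannot happen when both are certified by the less-noisy comparison.

\begin{thebibliography}{99}

\bibitem{Maurer} U. M. Maurer, IEEE Trans. Inf. Theory {\bf 39}, 733 (1993).

\bibitem{AC} R. Ahlswede and I. Csisz\'ar, IEEE Trans. Inf. Theory {\bf 39}, 1121 (1993).

\bibitem{RW} R. Renner and S. Wolf, in {\sl EUROCRYPT 2003}, Lecture Notes in Computer Science {\bf 2656}, p. 562.

\bibitem{HHH} M. Horodecki, P. Horodecki and R. Horodecki, Phys. Rev. Lett. {\bf 80}, 5239 (1998).

\bibitem{GW} N. Gisin and S. Wolf, in {\sl CRYPTO 2000}, Lecture Notes in Computer Science {\bf 1880}, p. 482; quant-ph/0005042.

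\bibitem{ACM} A. Ac\'{\i}n, J. I. Cirac and Ll. Masanes, Phys. Rev. Lett. {\bf 92}, 107903 (2004); quant-ph/0311064.

\bibitem{MA} Ll. Masanes and A. Ac\'{\i}n, IEEE Trans. Inf. Theory {\bf 52}, 4686 (2006).

\bibitem{PB} G. Prettico and J. Bae, {\sl Superactivation, unlockability, and secrecy distribution of bound information}, arXiv:1011.2120.

\bibitem{PGR} J. Pauwels, N. Gisin and R. Renner, {\sl Bipartite Bound Information Exists}, arXiv:2607.25838.

\bibitem{QKD} S. Sun, D. Bhatti and D. Elkouss, arXiv:2611.37185; A. Mishra and A. Senthilkumar, arXiv:2612.06566.

\bibitem{notePGR} In Table I of Ref.~\cite{PGR}, $A$ and $B$ are uniform bits that differ with probability $4/9$, so $\Id\le1-h(4/9)<0.01$. Taking $\tE$ constant and $U$ equal to the decoupling bit of that paper in (\ref{winter}) gives $\If\le1+h(4/9)-2h(1/3)<0.16$.

\bibitem{GA} A. A. Gohari and V. Anantharam, IEEE Trans. Inf. Theory {\bf 56}, 3973 (2010).

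\bibitem{GGK} A. Gohari, O. G\"unl\"u and G. Kramer, IEEE Trans. Inf. Theory {\bf 66}, 6303 (2020), Proposition 1.

\bibitem{MW} U. Maurer and S. Wolf, IEEE Trans. Inf. Theory {\bf 45}, 499 (1999).

\bibitem{Winter} A. Winter, in {\sl Proc. IEEE Int. Symp. Inf. Theory} (2005), p. 2270. The form (\ref{winter}) is stated as Lemma 1 in E. Chitambar, B. Fortescue and M.-H. Hsieh, Phys. Rev. Lett. {\bf 115}, 090501 (2015); arXiv:1502.04433.

\bibitem{KM} J. K\"orner and K. Marton, in {\sl Topics in Information Theory}, Colloq. Math. Soc. J\'anos Bolyai {\bf 16} (1977), p. 411.

\bibitem{vD} M. van Dijk, IEEE Trans. Inf. Theory {\bf 43}, 712 (1997); A. Makur and Y. Polyanskiy, {\sl ibid.} {\bf 64}, 5704 (2018).

\bibitem{CW} J. L. Carter and M. N. Wegman, J. Comput. Syst. Sci. {\bf 18}, 143 (1979).

\bibitem{noteadd} We include the standard argument. Product choices of the auxiliary variables give subadditivity. Conversely, let $(A_1,B_1,E_1)$ and $(A_2,B_2,E_2)$ be independent, and let $\tE$ be obtained from $(E_1,E_2)$. Relative to the first triple, $\tE$ is the output of a stochastic map on $E_1$. Relative to the second, $\tE'=(\tE,A_1,B_1)$ is the output of a stochastic map on $E_2$. The chain rule gives $I(A_1A_2:B_1B_2|\tE)\ge I(A_1:B_1|\tE)+I(A_2:B_2|\tE')$, which settles $\Id$. It also gives $I(A_1B_1A_2B_2:U|\tE)=I(A_1B_1:U|\tE)+I(A_2B_2:U|\tE')$. If $(U,\tE)$ makes $A_1A_2$ independent of $B_1B_2$, both terms are admissible in (\ref{winter}), which settles $\If$.

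\bibitem{DC} W. D\"ur and J. I. Cirac, {\sl Activating bound entanglement in multi-particle systems}, quant-ph/0002028.

\bibitem{BCA} J. Bae, T. Cubitt and A. Ac\'{\i}n, Phys. Rev. A {\bf 79}, 032304 (2009).

\bibitem{Wyner} A. D. Wyner, IEEE Trans. Inf. Theory {\bf 21}, 163 (1975).

\bibitem{PA} G. Prettico and A. Ac\'{\i}n, Quantum Inf. Comput. {\bf 13}, 245 (2013).

\end{thebibliography}

\end{document}
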